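\documentclass[11pt,letterpaper]{article}
\usepackage[text={5.5in,8.25in},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\intercal}
\newcommand{\al}{\bm{\alpha}}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Poly}{Poly}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\cl}{cl}
\newcommand{\cage}[1]{\mathsf{C}_{\mathsf{AGE}}(#1)}
\newcommand{\csage}[1]{\mathsf{C}_{\mathsf{SAGE}}(#1)}
\newcommand{\cpage}[1]{\mathsf{C}_{\mathsf{AGE}}^{\mathsf{POLY}}(#1)}
\newcommand{\cpsage}[1]{\mathsf{C}_{\mathsf{SAGE}}^{\mathsf{POLY}}(#1)}

\title{Conditional SAGE Certificates\\ via Minimizing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

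\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Murray, Chandrasekaran, and Wierman which characterizes, through relative entropy, when a signomial with at most one negative coefficient is nonnegative on a convex set. The existing proof obtains a certificate from Fenchel duality. We construct the certificate directly, as the limit of the terms of a posynomial along a minimizing sequence, and verify it with one derivative in one variable. The argument covers every convex set and uses no separating hyperplane, conjugate function, or constraint qualification. We also include a short proof of the companion representations for polynomials.

\medskip
\noindent\textbf{Keywords: SAGE certificates, relative entropy, signomial programming, geometric programming.}
\end{abstract}

\section{Introduction}

Signomials are the finite sums $\sum_j c_j\exp(\al_j\cdot\bm{x})$ with real coefficients and real exponent vectors; those with nonnegative coefficients are called posynomials. Deciding whether a signomial is nonnegative is hard in general. Chandrasekaran and Shah showed that when at most one coefficient is negative, nonnegativity on $\R^n$ is equivalent to feasibility of a relative entropy program \cite{CS}. Sums of such functions are known as Sums of AM/GM Exponentials, or SAGE.

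Murray, Chandrasekaran, and Wierman extended this equivalence from $\R^n$ to an arbitrary convex set $X$ \cite[Theorem 6]{MCW}.\footnote{Statement numbers in \cite{MCW} refer to the arXiv version of July 2019. The result is Theorem 1 of the journal version.} Their representation theorem is what makes ``conditional SAGE'' relaxations of constrained signomial and polynomial programs computable. One direction, that a relative entropy certificate implies nonnegativity, is a termwise inequality. The substance is the converse, and it is proved by invoking strong duality with dual attainment.

This article shows that the certificate can simply be written down. The question reduces to bounding a posynomial from below on $X$. A minimizing sequence for that posynomial may run off to infinity, but its \emph{terms} cannot, since they are nonnegative and have a bounded sum. Any limit point of the vector of terms turns out to be a certificate.

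\subsection{Article outline and our contributions}

Section \ref{sec:background} reviews the existing proof and credits the ideas on which ours draws. Section \ref{sec:sig} contains our contribution, a direct proof of the representation theorem in its full generality (Theorem \ref{thm:main}). Its only prerequisites are the Bolzano--Weierstrass theorem and one-variable calculus. The same section shows that the certificate we construct is the unique optimal one (Corollary \ref{cor:unique}) and works through an example. Section \ref{sec:poly} proves the two polynomial representation results of \cite{MCW} (Theorem \ref{thm:poly}), so that all three representation theorems of that paper are established here. No proof below relies on a cited result.

\subsection{Notation and preliminary definitions}

We keep the notation of \cite{MCW}. The rows of $\al\in\R^{m\times n}$ are $\al_1,\ldots,\al_m$, and $[m]=\{1,\ldots,m\}$. A subscript ``$\setminus i$'' removes the $i^{\text{th}}$ entry or row, and the remaining ones keep their indices. Scalar functions and inequalities apply to vectors entrywise. We set
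\[
\Sig(\al,\bm{c})(\bm{x})=\sum_{j=1}^m c_j\exp(\al_j\cdot\bm{x})
\qquad\text{and}\qquad
\Poly(\al,\bm{c})(\bm{x})=\sum_{j=1}^m c_j\bm{x}^{\al_j},
\]
where the second expression requires $\al\in\N^{m\times n}$.

For $\bm{u}\geq\bm{0}$, the relative entropy is $D(\bm{\nu},\bm{u})=\sum_j\nu_j\log(\nu_j/u_j)$. As usual, a term with $\nu_j=0$ is zero, and $D(\bm{\nu},\bm{u})=+\infty$ if some $j$ has $\nu_j<0$ or $\nu_j>0=u_j$. The support function of $X\subset\R^n$ is $\sigma_X(\bm{\lambda})=\sup_{\bm{x}\in X}\bm{\lambda}^\T\bm{x}$, which is $-\infty$ when $X$ is empty.

\section{Background}\label{sec:background}

Section \ref{sec:duality} describes how the representation theorem has been proved so far, and Section \ref{sec:limits} discusses the origins of our method.

\subsection{Certificates from convex duality}\label{sec:duality}

The proof in \cite{MCW}, like that in \cite{CS} for $X=\R^n$, goes through duality. It adds the indicator function of $X$ to a weighted sum of exponentials, computes the Fenchel dual of the resulting program, and applies a strong duality theorem \cite[Corollary 3.3.11]{BL}. That theorem supplies both the absence of a gap and the existence of the certificate. It rests in turn on separation of convex sets, or equivalently on the existence of subgradients.

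To our knowledge, later work on SAGE has not changed this argument. Murray, Naumann, and Theobald outline the same proof \cite[Section 2]{MNT}. Katth\"an, Naumann, and Theobald derive their variant of the unconstrained case from \cite{CS}; see \cite[Theorem 2.8]{KNT}. Averkov, Ellwanger, Theobald, and de Wolff quote the result from the original sources \cite[Theorem 4.1]{AETW}.

\subsection{Dual variables as limits of terms}\label{sec:limits}

It is classical in geometric programming that when a posynomial attains its minimum, its terms at the minimizer are proportional to optimal dual variables \cite{DPZ}. Limits of such vectors are a familiar substitute for minimizers in information theory. Building on Csisz\'ar's geometry of relative entropy \cite{Csiszar}, Csisz\'ar and Mat\'u\v{s} studied generalized reverse information projections onto families closed under normalized geometric means \cite{CM03}, and generalized maximum likelihood estimates over convex parameter sets \cite{CM08}. These are the closest precedents we know. For $X=\R^n$, the closure of a family of unnormalized exponential weights also appears in the analysis of boosting \cite{CSS,LL}.

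Our proof is a finite, unnormalized instance of these ideas, and we do not claim the ideas themselves as new. What we add is the observation that they reduce the conditional SAGE theorem to a few lines of calculus, with none of the surrounding theory.

\section{Conditional SAGE certificates for signomials}\label{sec:sig}

This section proves the representation theorem. The proof is complete in Section \ref{sec:main}; Sections \ref{sec:recovery} and \ref{sec:example} examine the certificate it produces.

\subsection{Representing the conditional AGE cones}\label{sec:main}

\begin{definition}[Conditional AGE and SAGE cones \cite{MCW}]
Given $\al\in\R^{m\times n}$, $i\in[m]$, and $X\subset\R^n$, let $\cage{\al,i,X}$ consist of all $\bm{c}\in\R^m$ such that $\bm{c}_{\setminus i}\geq\bm{0}$ and $\Sig(\al,\bm{c})$ is nonnegative on $X$. Let $\csage{\al,X}=\sum_{i=1}^m\cage{\al,i,X}$.
\end{definition}

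In the following theorem $X$ need not be closed, bounded, full-dimensional, or nonempty, and any of the coefficients may vanish.

\begin{theorem}[Murray, Chandrasekaran, and Wierman]\label{thm:main}
Let $\al\in\R^{m\times n}$ and $i\in[m]$, and let $X\subset\R^n$ be convex. A vector $\bm{c}\in\R^m$ lies in $\cage{\al,i,X}$ if and only if $\bm{c}_{\setminus i}\geq\bm{0}$ and there are $\bm{\nu}\in\R^{m-1}$ and $\bm{\lambda}\in\R^n$ with
\begin{equation}\label{eq:cert}
\sigma_X(\bm{\lambda})+D(\bm{\nu},\bm{c}_{\setminus i})-\bm{\nu}^\T\bm{1}\leq c_i
\quad\text{and}\quad
[\al_{\setminus i}-\bm{1}\al_i]^\T\bm{\nu}+\bm{\lambda}=\bm{0}.
\end{equation}
\end{theorem}

\begin{proof}
Both conditions include $\bm{c}_{\setminus i}\geq\bm{0}$, so assume this. If $X$ is empty then both hold (take $\bm{\nu}=\bm{0}$ and $\bm{\lambda}=\bm{0}$), so assume $X$ is nonempty. Put
\[
u_j(\bm{x})=c_j\exp\big((\al_j-\al_i)\cdot\bm{x}\big)\ \text{ for } j\neq i,
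\qquad p=\sum_{j\neq i}u_j,
\qquad p^\star=\inf_X p\in[0,\infty).
\]
Dividing $\Sig(\al,\bm{c})$ by $\exp(\al_i\cdot\bm{x})$ shows that $\bm{c}\in\cage{\al,i,X}$ exactly when $-p^\star\leq c_i$.

The equation in \eqref{eq:cert} defines $\bm{\lambda}$ in terms of $\bm{\nu}$. With this $\bm{\lambda}$, expanding the logarithms gives $D(\bm{\nu},\bm{u}(\bm{x}))=\bm{\lambda}^\T\bm{x}+D(\bm{\nu},\bm{c}_{\setminus i})$. The inequality in \eqref{eq:cert} therefore says that
\begin{equation}\label{eq:pointwise}
D(\bm{\nu},\bm{u}(\bm{x}))-\bm{\nu}^\T\bm{1}\leq c_i\quad\text{for all }\bm{x}\in X.
\end{equation}

Suppose \eqref{eq:pointwise} holds. The bound $\log s\geq 1-1/s$, applied to each term with $\nu_j>0$, gives $D(\bm{\nu},\bm{u}(\bm{x}))\geq\bm{\nu}^\T\bm{1}-p(\bm{x})$. Hence $-p(\bm{x})\leq c_i$ on $X$, that is, $-p^\star\leq c_i$.

Conversely, suppose $-p^\star\leq c_i$. Choose $\bm{x}_k\in X$ with $p(\bm{x}_k)\to p^\star$. The vectors $\bm{u}(\bm{x}_k)$ are nonnegative with bounded sums, so after passing to a subsequence,
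\[
\bm{u}(\bm{x}_k)\to\bm{\nu},\qquad\text{where }\bm{\nu}\geq\bm{0}\text{ and }\bm{\nu}^\T\bm{1}=p^\star.
\]
If $\nu_j>0$ then $c_j>0$, and so $u_j$ is positive everywhere. Fix $\bm{x}\in X$. For $0<t<1$, convexity of $X$ gives
\[
p^\star\leq p\big((1-t)\bm{x}_k+t\bm{x}\big)=\sum_{j\neq i}u_j(\bm{x}_k)^{1-t}\,u_j(\bm{x})^t.
\]
As $k\to\infty$ the terms with $\nu_j=0$ tend to zero, leaving
\[
p^\star\leq h(t)\doteq\sum_{j:\,\nu_j>0}\nu_j\left(\frac{u_j(\bm{x})}{\nu_j}\right)^{t}.
\]
The function $h$ is differentiable on $\R$ and has $h(0)=p^\star$, so
\[
0\leq h'(0)=-D(\bm{\nu},\bm{u}(\bm{x})).
\]
Thus $D(\bm{\nu},\bm{u}(\bm{x}))-\bm{\nu}^\T\bm{1}\leq-p^\star\leq c_i$, which is \eqref{eq:pointwise}.
\end{proof}

\subsection{Certificate recovery from approximate minimizers}\label{sec:recovery}

The vector $\bm{\nu}$ above appears to depend on a choice of sequence and subsequence, but it does not. The next statement is an unnormalized counterpart of the convergence results in \cite{CM03,CM08}. We retain $\bm{u}$, $p$, and $p^\star$ from the preceding proof.

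\begin{corollary}\label{cor:unique}
Let $X$ be nonempty and convex, and let $\bm{c}_{\setminus i}\geq\bm{0}$. The function
\[
\Phi(\bm{\mu})=\sigma_X\big(-[\al_{\setminus i}-\bm{1}\al_i]^\T\bm{\mu}\big)+D(\bm{\mu},\bm{c}_{\setminus i})-\bm{\mu}^\T\bm{1}
\]
has minimum value $-p^\star$ and a unique minimizer $\bm{\nu}$. Moreover,
\begin{equation}\label{eq:rate}
\big\|\sqrt{\bm{u}(\bm{x})}-\sqrt{\bm{\nu}}\,\big\|_2^2\leq p(\bm{x})-p^\star\quad\text{for all }\bm{x}\in X.
\end{equation}
\end{corollary}

\begin{proof}
For $a,b>0$ we have $a\log(a/b)=2a\log\sqrt{a/b}\geq 2a-2\sqrt{ab}$. So whenever $\Phi(\bm{\mu})<\infty$ and $\bm{x}\in X$,
\[
\Phi(\bm{\mu})+p(\bm{x})\;\geq\; D(\bm{\mu},\bm{u}(\bm{x}))-\bm{\mu}^\T\bm{1}+p(\bm{x})\;\geq\;\big\|\sqrt{\bm{u}(\bm{x})}-\sqrt{\bm{\mu}}\,\big\|_2^2.
\]
In particular $\Phi\geq-p^\star$, and the vector constructed for Theorem \ref{thm:main} attains this bound. The same display gives \eqref{eq:rate} for every minimizer of $\Phi$. Hence, for any one minimizing sequence $(\bm{x}_k)$, every minimizer of $\Phi$ equals $\lim_k\bm{u}(\bm{x}_k)$.
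\end{proof}

\subsection{A worked example}\label{sec:example}

Consider
\[
f(\bm{x})=\exp(x_1)+\exp(-x_2)-1\quad\text{on}\quad X=\{\bm{x}\in\R^2: x_1\geq\exp(-x_2)\},
\]
with $i=3$ indexing the constant term. Here $\bm{u}(\bm{x})=(\exp(x_1),\exp(-x_2))$. Since $x_1>0$ on $X$ we have $p>1$ there, while $p\to1$ along $\bm{x}_k=(\exp(-k),k)$. Thus $p^\star=1$, and the infimum is not attained.

Although $\bm{x}_k$ diverges, $\bm{u}(\bm{x}_k)$ converges to $\bm{\nu}=(1,0)$. This gives $\bm{\lambda}=(-1,0)$ and $\sigma_X(\bm{\lambda})=0$, so the inequality in \eqref{eq:cert} reads $0+0-1\leq-1$. Passing to the limit is essential. Every $\bm{\mu}$ with $\mu_2>0$ has $\sigma_X(-\mu_1,\mu_2)=+\infty$, because $(1,s)\in X$ for all $s\geq0$. Consequently $\Phi(\bm{u}(\bm{x}))=+\infty$ at every point of $X$. This is why the proof lets $k\to\infty$ with $\bm{x}$ fixed, and only afterwards takes the supremum over $\bm{x}$.

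\section{Conditional SAGE certificates for polynomials}\label{sec:poly}

Theorems 9 and 10 of \cite{MCW} reduce polynomial SAGE cones to signomial ones, where Theorem \ref{thm:main} applies if the domain is convex. We follow the outline of that reduction. The one change is that its appeal to the sparsity theorem of \cite{Newton} is replaced by a single pivot operation, which is a variant of the row operations in \cite[Section 3.2]{Newton}.

\begin{definition}[Polynomial cones \cite{MCW}]
Given $\al\in\N^{m\times n}$, $k\in[m]$, and $X\subset\R^n$, let $\cpage{\al,k,X}$ consist of all $\bm{c}\in\R^m$ such that $\Poly(\al,\bm{c})$ and each term $c_j\bm{x}^{\al_j}$ with $j\neq k$ are nonnegative on $X$. Let $\cpsage{\al,X}=\sum_{k=1}^m\cpage{\al,k,X}$.
\end{definition}

Write $J$ for the set of $j$ such that $\al_j$ has an odd entry. The set of \emph{signomial representatives} $\SR(\al,\bm{c})$ consists of the vectors $\hat{\bm{c}}$ with $\hat c_j\leq-|c_j|$ for $j\in J$ and $\hat c_j=c_j$ for $j\notin J$.

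\begin{theorem}[Murray, Chandrasekaran, and Wierman]\label{thm:poly}
Let $\al\in\N^{m\times n}$ and $Y\subset\R^n$.
\begin{enumerate}
\item[(a)] If $X=\cl(\exp Y)$, then $\cpsage{\al,X}=\csage{\al,Y}$.
\item[(b)] If $X=\cl\{\bm{x}:|\bm{x}|\in\exp Y\}$, then
\[
\cpsage{\al,X}=\{\bm{c}:\SR(\al,\bm{c})\cap\csage{\al,Y}\neq\emptyset\}.
\]
\end{enumerate}
\end{theorem}

The statements in \cite{MCW} are obtained by taking $Y=\{\bm{y}:H(\exp\bm{y})\leq\bm{1}\}$ for a continuous map $H$. We first record the pivot operation.

\begin{lemma}\label{lem:pivot}
If $\bm{a}\in\csage{\al,Y}$ has $a_j\leq0$ for all $j\in J$, then $\bm{a}=\sum_{k=1}^m\bm{a}^{(k)}$ with $\bm{a}^{(k)}\in\cage{\al,k,Y}$ and $a^{(k)}_j=0$ for all $j\in J\setminus\{k\}$.
\end{lemma}

\begin{proof}
Start from any decomposition with $\bm{a}^{(k)}\in\cage{\al,k,Y}$, and treat the indices $j\in J$ one at a time. Since $a_j\leq0$,
\[
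b\doteq-a^{(j)}_j\;\geq\;\sum_{k\neq j}a^{(k)}_j,
\]
and each summand on the right is nonnegative. If $b=0$ these summands already vanish. Otherwise put $\theta_k=a^{(k)}_j/b$ for $k\neq j$, and simultaneously replace
\[
\bm{a}^{(k)}\leftarrow\bm{a}^{(k)}+\theta_k\bm{a}^{(j)}\quad(k\neq j),
\qquad
\bm{a}^{(j)}\leftarrow\Big(1-\sum_{k\neq j}\theta_k\Big)\bm{a}^{(j)}.
\]
The sum is unchanged. Each new vector is a nonnegative combination of old ones, so its signomial is nonnegative on $Y$. For $k\neq j$, the new $\bm{a}^{(k)}$ has $j^{\text{th}}$ entry zero and is nonnegative outside entry $k$. Thus every vector stays in its AGE cone. If $\ell\in J$ was treated earlier then $a^{(j)}_\ell=0$, so no $\ell^{\text{th}}$ entry changes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
If $Y$ is empty then both sides of each identity equal $\R^m$, so assume it is not. In case (a), every monomial is nonnegative on $X$ and positive somewhere on $X$, and $\Poly(\al,\bm{c})(\exp\bm{y})=\Sig(\al,\bm{c})(\bm{y})$. By continuity $\cpage{\al,k,X}=\cage{\al,k,Y}$ for every $k$, which proves (a).

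For (b), let $R(\bm{c})$ be the vector obtained from $\bm{c}$ by replacing $c_j$ with $-|c_j|$ for each $j\in J$. The monomials indexed by $J$ take both signs on $X$, while the others are nonnegative and somewhere positive. If $\bm{c}$ vanishes on $J\setminus\{k\}$, then at most one term of $\Poly(\al,\bm{c})(\bm{x})$ depends on the signs of $\bm{x}$, so its minimum over $\{\bm{x}:|\bm{x}|=\exp\bm{y}\}$ is $\Sig(\al,R(\bm{c}))(\bm{y})$. By continuity,
\begin{equation}\label{eq:polyage}
\cpage{\al,k,X}=\{\bm{c}: R(\bm{c})\in\cage{\al,k,Y},\ c_j=0\text{ for }j\in J\setminus\{k\}\}.
\end{equation}

Suppose $\bm{c}=\sum_k\bm{c}^{(k)}$ with $\bm{c}^{(k)}\in\cpage{\al,k,X}$. For $j\in J$ only $\bm{c}^{(j)}$ can have a nonzero $j^{\text{th}}$ entry, so $R(\bm{c})=\sum_kR(\bm{c}^{(k)})$. By \eqref{eq:polyage}, this vector lies in $\SR(\al,\bm{c})\cap\csage{\al,Y}$.

Conversely, let $\hat{\bm{c}}$ lie in that intersection. Then $R(\bm{c})\geq\hat{\bm{c}}$, and $\csage{\al,Y}$ is a convex cone containing $\R^m_+$, so $R(\bm{c})\in\csage{\al,Y}$. Decompose $R(\bm{c})=\sum_k\bm{a}^{(k)}$ by Lemma \ref{lem:pivot}. For each $j\in J$ we have $a^{(j)}_j=-|c_j|$; change this entry to $c_j$. The resulting vectors $\bm{c}^{(k)}$ sum to $\bm{c}$ and satisfy $R(\bm{c}^{(k)})=\bm{a}^{(k)}$, so $\bm{c}^{(k)}\in\cpage{\al,k,X}$ by \eqref{eq:polyage}.
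\end{proof}

\section{Discussion and Conclusion}

We have shown that the relative entropy representation of conditional AGE cones follows from two properties of a posynomial's terms. They are nonnegative, so they stay bounded along a minimizing sequence; this takes the place of dual attainment. Along a segment they are weighted geometric means of their endpoint values, and such means remain continuous when an endpoint value tends to zero; this takes the place of the separating hyperplane. Relative entropy enters as the derivative of a sum of geometric means with respect to the weight, so no conjugate has to be computed.

The proof also identifies the optimal certificate and, through \eqref{eq:rate}, shows how well any approximate minimizer estimates it. Section \ref{sec:example} shows that such an estimate can still fall outside the domain of $\Phi$. A natural practical question is how to round it to an exact certificate for structured sets $X$, such as polyhedra.

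\end{document}
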